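\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\hm}{\overline h_m}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Preconditioners of arbitrary order in the contrast for the
cell-centered finite volume discretization of two-phase diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the cell-centered finite volume matrix $K(m)$ of a diffusion
equation whose coefficient takes the values $1$ and $m\ge1$, on a uniform
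Cartesian mesh of size $h$ in dimension $d\ge2$. Aksoylu and Yeter proved that,
for fixed $h$ and large $m$, the AGKS preconditioner gives the condition number
$1+\cO(m^{-1/2})$. We show that for a fixed mesh-aligned island the excess
over $1$ has the exact order $(mh)^{-1/2}+(mh)^{-1}$.

We then construct, for each $\delta\in(0,1]$, a preconditioner $B_\delta(m)$ with
\[
\sigma(B_\delta(m)K(m))\subset[1-\delta/m,\ 1+\delta/m]
\]
for all $m\ge1$, all $h$, and every arrangement of the two phases. It uses five
exact single-phase solves, whose matrices depend on neither $m$ nor $\delta$,
and a correction whose rank is controlled by the flatness of the interface.
For a fixed mesh-aligned geometry, cross points included, the rank is
$\cO(\log(2/\delta)\log(1/h))$ if $d=2$ and $\cO(\log(2/\delta)h^{2-d})$ if
$d\ge3$. Every order $m^{-\nu}$ is thus reached with the same five solves.
On checkerboards we prove that these ranks are optimal, up to constants, among
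all corrections of the underlying Dirichlet--Neumann operator, in the range
$C\le\log(2/\delta)\le c/h$.
\end{abstract}

\section{Introduction}

A large jump in the diffusion coefficient spoils the conditioning of the
discrete problem, but it also gives the problem structure that a
preconditioner can use. As the contrast $m$ grows, the problem approaches a
pair of single-phase problems. A preconditioner assembled from these can
therefore become exact in the limit. We ask how close to exact it can be made
at finite contrast, uniformly in the mesh size, without increasing the number
of single-phase solves.

Aksoylu, Graham, Klie, and Scheichl~\cite{AGKS} built such a preconditioner,
$B_{AGKS}$, for linear finite elements. Aksoylu and Yeter carried it over to
cell-centered finite volumes~\cite{AY} and to plates~\cite{AYplate}. The main
theorem of~\cite{AY} states that, with exact block solves and $m$ large enough,
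\begin{equation}\label{AYbound}
\sigma(B_{AGKS}(m)K(m))\subset[1-cm^{-1/2},\,1+cm^{-1/2}].
\end{equation}
It does not specify how $c$ and the threshold for $m$ depend on the mesh and
the geometry.

Later work on finite elements addressed this dependence with other
preconditioners. Gorb, Kramarenko, and Kuznetsov~\cite{GKK} used a saddle point
formulation to obtain bounds uniform in $m$ and $h$ for well separated
inclusions. For a planar checkerboard with $n$ mesh intervals along each side
of a square, Na and Xu~\cite{NaXu} bounded the condition number of a
Dirichlet--Neumann method by
\begin{equation}\label{LMWXbound}
1+Cm^{-1}(1+\log n)^2 .
\end{equation}
Liang, Ma, Wu, and Xu~\cite{LMWX} recently proved \eqref{LMWXbound} for
arbitrary colorings of the squares, with one coarse function for each highly
diffusive square on the interface. This is the closest earlier result known to
us. The order in $m$ can be raised by repeating such a method, but this
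multiplies the number of solves. The work of general graph Laplacian
solvers~\cite{ST} likewise grows with the accuracy requested.

We first determine the behaviour of $B_{AGKS}$ itself on a fixed mesh-aligned
island (Theorem~\ref{th:agks}). The exponent in \eqref{AYbound} is sharp, the
best constant $c$ is of order $h^{-1/2}$, and at fixed $m$ the condition number
grows like $1/h$. Any essential improvement of \eqref{AYbound} therefore
requires a different preconditioner.

Our main result, Theorem~\ref{th:main}, replaces $cm^{-1/2}$ by $\delta/m$,
where $\delta\in(0,1]$ can be chosen freely. It holds on uniform Cartesian
meshes in every dimension, for every $m\ge1$ and every arrangement of the
phases. The preconditioner uses five exact single-phase solves for every
$\delta$. Only the rank of a Sherman--Morrison--Woodbury correction changes.
If the coefficient is constant on each of $M^d$ boxes of $n^d$ cells, this rank
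is at most a constant times
\begin{equation}\label{rankR}
\cR(\tau):=
\begin{cases}
M^2\,\tau\log(2+n/\tau), & d=2,\\
M^d\,n^{d-2}\,\tau, & d\ge3,
\end{cases}
\qquad \tau:=\log(2/\delta).
\end{equation}
Thus the factor multiplying $m^{-1}$, which is $C(1+\log n)^2$ in
\eqref{LMWXbound}, becomes exponentially small in the rank. The choice
$\delta=m^{1-\nu}$ gives the order $m^{-\nu}$. Our correction is larger than
the coarse space of~\cite{LMWX}. However, Theorem~\ref{th:lower} shows that on
a checkerboard, for $C\le\tau\le cn$, every correction of the same
Dirichlet--Neumann operator with this accuracy has rank at least $c\,\cR(\tau)$.

The mechanism is reflection. Near a flat piece of the interface, the two
Dirichlet-to-Neumann maps differ by the normal difference of a discrete
harmonic function, and polynomials approximate such a function exponentially
well. Several ingredients are classical. The Dirichlet--Neumann method is exact
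for mirror-symmetric subdomains; see~\cite{BW}, and~\cite{CG} for even and odd
splittings at cross points. Iterated Caccioppoli estimates underlie the low-rank
approximations in~\cite{BH,BL}. Graded piecewise polynomials come from the
$hp$ method~\cite{GB}, and low-rank corrections of Schur complements are used
in~\cite{LXS}. We generate coarse functions from constraints by Neumann solves,
as in~\cite{LMWX}. The lower bound applies Ingham's argument~\cite{Ingham} to a
Cauchy matrix; see~\cite{BT} for upper bounds on the singular values of such
matrices.

Sections~\ref{sec:pde} and~\ref{sec:fv} describe the problem and give a formula
for $K(m)^{-1}$. Section~\ref{sec:agks} treats $B_{AGKS}$.
Section~\ref{sec:main} contains the new preconditioner and its analysis,
Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:impl} the
operation count.

\section{The model problem and the linear system}\label{sec:pde}

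Let $\Omega=(0,1)^d$ with $d\ge2$, and consider
\[
-\nabla\cdot(\alpha\nabla u)=F\ \text{ in }\Omega,\qquad
u=0\ \text{ on }\partial\Omega .
\]
The mesh consists of cubic cells of side $h$. A \emph{pattern} is a partition
of the cells into nonempty sets $H$ and $L$. We set $\alpha=m\ge1$ on $H$ and
$\alpha=1$ on $L$. An \emph{island} is a face-connected component of $H$.
The pattern is \emph{$(M,n)$-resolved} if $h=1/(Mn)$ and each of the $M^d$
congruent boxes of $n^d$ cells lies in one phase. By a fixed mesh-aligned
geometry we mean that $M$ and the phases of the boxes are fixed while $n$ grows.

The discrete problem is $K(m)x=b$, with $x=(x_H,x_L)$. We write $A[x]:=x^TAx$,
and $|\cdot|$ denotes the Euclidean norm. The constants $C$ and $c$, and those
implicit in $\lesssim$ and $\asymp$, are positive and depend only on $d$ unless
stated otherwise.

\section{The finite volume discretization and its interface form}\label{sec:fv}

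Let $\Gamma$ be the set of faces $f$ shared by a cell $p(f)\in H$ and a cell
$q(f)\in L$. Define $(J_Hx_H)_f:=x_{p(f)}$ and $(J_Lx_L)_f:=x_{q(f)}$. For
$*\in\{H,L\}$ put
\[
\cN_*[x_*]:=\sum_{\text{faces between }p,q\in *}(x_p-x_q)^2
 +2\sum_{\text{faces of }p\in *\text{ on }\partial\Omega}x_p^2 .
\]
If $H$ does not meet $\partial\Omega$, then $\cN_H$ is the pure Neumann matrix
of the islands. Up to the factor $h^{d-2}$, the scheme with harmonic means
studied in~\cite{AY} has the matrix
\begin{equation}\label{K}
K(m)[x]=m\,\cN_H[x_H]+\cN_L[x_L]+\hm\,|J_Hx_H-J_Lx_L|^2,
\qquad \hm:=\frac{2m}{m+1}.
\end{equation}

\subsection{An exact formula for the inverse}

The following matrices do not depend on $m$:
\begin{equation}\label{DXS}
D_*:=\cN_*+2J_*^TJ_*,\qquad X_*:=2D_*^{-1}J_*^T,\qquad S_*:=2(I-J_*X_*).
\end{equation}
The $D_*$ are symmetric positive definite (SPD), and $D_L$ is the limiting block
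$K_{LL}^\infty$ of~\cite{AY}. For $\lambda\in\R^\Gamma$,
\begin{equation}\label{minS}
S_*[\lambda]=\min_{x_*}\big(\cN_*[x_*]+2|J_*x_*-\lambda|^2\big),
\end{equation}
with minimizer $X_*\lambda$. In particular, $0\le S_*\le2I$. Set
\[
X:=\begin{bmatrix}X_H\\X_L\end{bmatrix},\qquad
D(m):=\diag(mD_H,D_L),\qquad S_\Gamma(m):=mS_H+S_L .
\]

\begin{lemma}\label{lem:inv}
The matrix $S_\Gamma(m)$ is SPD, and
\begin{equation}\label{inv}
K(m)^{-1}=D(m)^{-1}+XS_\Gamma(m)^{-1}X^T .
\end{equation}
\end{lemma}

\begin{proof}
Consider the quadratic form
\[
m\big(\cN_H[x_H]+2|J_Hx_H-\lambda|^2\big)+\cN_L[x_L]+2|J_Lx_L-\lambda|^2
\]
in $(x,\lambda)$. It is positive definite, since it is the energy of a connected
network grounded at $\partial\Omega$. Minimization over $\lambda$ gives
\eqref{K}, and minimization over $x$ gives $S_\Gamma(m)[\lambda]$. The two sides
of \eqref{inv} are the $(x,x)$ block of the inverse matrix, computed in these
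two orders of elimination.
\end{proof}

\subsection{Discrete inequalities}

Let $\partial_i$ denote the undivided forward difference. Let $Q$ be a
rectangular block of cells with all sides comparable to $\ell$, and let $w_Q$ be
the mean of $w$ on $Q$. For every layer $Q'$ of cells in $Q$,
\begin{gather}
|w-w_Q|_Q^2\lesssim\ell^2\sum_i|\partial_iw|_Q^2,\qquad
|w-w_Q|_{Q'}^2\lesssim\ell\sum_i|\partial_iw|_Q^2,\label{trace}\\
\max_Qw^2\lesssim\sum_{\gamma\in\{0,1\}^d}\ell^{\,2|\gamma|-d}
|\partial^\gamma w|_Q^2.\label{sob}
\end{gather}
Only differences inside $Q$ are needed, and $|\gamma|$ is the order of the
multi-index. The first estimate is the Poincar\'e inequality. For the other two,
use
$\max\varphi^2\le2\ell^{-1}\sum\varphi^2+2\ell\sum(\partial\varphi)^2$,
valid on $\ell$ consecutive points, in one variable and in all variables,
respectively.

\section{Spectral analysis of the AGKS preconditioner}\label{sec:agks}

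In this section $H$ is a single island away from $\partial\Omega$, as in the
main theorem of~\cite{AY}. For $y\in\R^L$, let $\bar y$ be the mean of the
entries of $J_Ly$ and put $y^\circ:=J_Ly-\bar y\mathbf 1$. For $u\in\R^H$,
define $u^\circ$ from $J_Hu$ in the same way. Inserting \eqref{K} in the
definition given in~\cite{AY} yields
\[
B_{AGKS}(m)=T\diag\big(K_{HH}(m)^{-1},(S^\infty)^{-1}\big)T^T,
\]
where
\[
T(u,y)=(u+\bar y\mathbf 1,y),\quad
K_{HH}(m)[u]=m\cN_H[u]+\hm|J_Hu|^2,\quad
S^\infty[y]=\cN_L[y]+2|y^\circ|^2 .
\]

\begin{theorem}\label{th:agks}
Fix a mesh-aligned island that does not meet $\partial\Omega$. For all
sufficiently small $h$ and all $m\ge1$,
\[
\kappa(B_{AGKS}(m)K(m))-1\asymp(mh)^{-1/2}+(mh)^{-1}.
\]
The constants and the threshold for $h$ depend only on the island.
\end{theorem}

\begin{proof}
In this proof constants may depend on the island. Put
$S_m[y]:=\cN_L[y]+\hm|y^\circ|^2$, so that
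$\frac m{m+1}S^\infty\le S_m\le S^\infty$. The extreme eigenvalues of
$B_{AGKS}K$ are the extreme values of
\begin{equation}\label{quot}
\frac{K[T(u,y)]}{K_{HH}[u]+S^\infty[y]}
=\frac{K_{HH}[u]+S_m[y]-2\hm(u^\circ)^Ty^\circ}{K_{HH}[u]+S^\infty[y]} .
\end{equation}

\emph{Upper bound.} Apply the second inequality in \eqref{trace} to each box of
the island. Compare the means of adjacent boxes by the first one. This gives
$|u^\circ|^2\le\beta\cN_H[u]$ with $\beta=C/h$. Hence
$K_{HH}[u]\ge(m/\beta+\hm)|u^\circ|^2$, and
\[
2\hm|(u^\circ)^Ty^\circ|\le\gamma\,(K_{HH}[u]+S_m[y]),\qquad
\gamma^2:=\frac{2\beta}{2\beta+m+1}.
\]
So \eqref{quot} lies in $[\frac m{m+1}(1-\gamma),1+\gamma]$, and
\[
\kappa\le\Big(1+\frac1m\Big)(1+\gamma)^2\Big(1+\frac{2\beta}{m+1}\Big).
\]
Since $\gamma\le\min\{1,C(mh)^{-1/2}\}$, the upper bound follows.

\emph{Lower bound.} Fix a Lipschitz function that vanishes on $\partial\Omega$
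and equals the first coordinate near the island. Choose $(u,y)$ so that $T(u,y)$
is the vector of its values at the cell centers. For small $h$,
\[
\cN_H[u]+\cN_L[y]\lesssim h^{2-d},\qquad
|J_Hu-y^\circ|^2\lesssim h^{3-d},\qquad |y^\circ|^2\asymp h^{1-d}.
\]
Therefore \eqref{quot} is at most $Cmh$. The quotient equals $1$ when $y=0$, so
$\kappa\ge c/(mh)$.

The same estimates give $(u^\circ)^Ty^\circ=(J_Hu)^Ty^\circ\gtrsim h^{1-d}$,
$K_{HH}[u]\lesssim(1+mh)h^{1-d}$, and $S^\infty[y]\lesssim h^{1-d}$. Rescale
$u$ and $y$ separately so that $K_{HH}[u]=S^\infty[y]=1$. Then $(u,\pm y)$ give
the quotients $(1+a\mp2\theta)/2$, where $0<a\le1$ and
$\theta\gtrsim(1+mh)^{-1/2}$. Thus $\kappa\ge1+2\theta$. We use the first lower
bound when $mh$ is below a small constant, and the second otherwise.
\end{proof}

\begin{remark}
The experiments in~\cite{AY}, which add multigrid and deflation, show the same
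trend. At $m=10^2$ the reported iteration counts are $10,11,14,17$ for
$h=1/8,\dots,1/64$.
\end{remark}

\section{Reflection analysis of the interface matrices}\label{sec:main}

Let $\Theta:=S_L-S_H$, so that $S_\Gamma(m)=(m+1)S_H+\Theta$. Dropping $\Theta$
in \eqref{inv} gives the Dirichlet--Neumann operator
\begin{equation}\label{B0}
B_{DN}(m):=D(m)^{-1}+(m+1)^{-1}XS_H^\dagger X^T,
\end{equation}
where $\dagger$ denotes the Moore--Penrose inverse. We show that $\Theta$ is
small on a subspace of controlled codimension, and correct $B_{DN}$ accordingly.

\subsection{Preliminaries on flat windows and discrete harmonic functions}

From now on, lengths are measured in cells and in the maximum norm. For
$f\in\Gamma$ and an integer $\rho\ge1$, the \emph{window} $W(f,\rho)$ consists of
the lattice cells whose centers are at distance less than $\rho$ from the center
of $f$. It is \emph{flat} if it lies in $\Omega$ and the hyperplane of $f$
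separates its $H$ cells from its $L$ cells. Let $\rho_f$ be the largest $\rho$
for which $W(f,\rho)$ is flat. Since $W(f,1)=\{p(f),q(f)\}$, we have
$\rho_f\ge1$. If $f'$ is a mesh face in the hyperplane of $f$ at distance
$a<\rho_f$, then $W(f',\rho_f-a)\subset W(f,\rho_f)$. Hence
\begin{equation}\label{lip}
f'\in\Gamma\quad\text{and}\quad\rho_{f'}\ge\rho_f-a .
\end{equation}

A lattice function $z$ is \emph{harmonic} at $x$ if
$\sum_{y\sim x}(z_x-z_y)=0$, where the sum runs over the $2d$ neighbors of $x$.
Put $Q_R:=\mathbb Z^d\cap[-R,R]^d$.

\begin{lemma}\label{lem:poly}
There is $C_0=C_0(d)$ with the following property. Let $k,\ell,R$ be positive
integers with $R\ge4(k+d)$ and $R\ge4\ell$. Let $z$ be defined on $Q_R$ and
harmonic on $Q_{R-1}$. Then some polynomial $z_k$ of total degree less than $k$
satisfies
\[
|z(x)-z_k(x)|\le(C_0\ell/R)^kR^{-d/2}|z|_{Q_R},\qquad
x\in\{0,\dots,\ell-1\}^d .
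\]
\end{lemma}

\begin{proof}
If $\varphi$ is harmonic on the support of $\chi$, summation by parts against
$\chi^2\varphi$ gives
\[
\sum_{x\sim y}(\chi_x\varphi_x-\chi_y\varphi_y)^2
=\sum_{x\sim y}\varphi_x\varphi_y(\chi_x-\chi_y)^2 .
\]
For integers $a\ge0$ and $b\ge2$, take $\chi=1$ on $Q_{a+1}$ and $\chi=0$ outside
$Q_{a+b-1}$, with slope at most $1/(b-1)$. We obtain the Caccioppoli inequality
$|\partial_i\varphi|_{Q_a}\le Cb^{-1}|\varphi|_{Q_{a+b}}$.

Apply it up to $k+d$ times to the successive differences of $z$, with
$b=\lfloor R/(2k+2d)\rfloor\ge2$ and innermost cube $Q_{R/4}$. All radii used
are at most $3R/4\le R-k-d$, so these differences are harmonic where required.
The result is
\[
|\partial^\beta z|_{Q_{R/4}}\le(Ck/R)^{|\beta|}|z|_{Q_R},\qquad|\beta|\le k+d .
\]
By \eqref{sob} and $k^d\le C^k$,
\[
\mu:=\max_{|\beta|=k}\max_{Q_{R/4}}|\partial^\beta z|
\le(Ck/R)^kR^{-d/2}|z|_{Q_R}.
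\]
Let $z_k(x):=\sum_{|\beta|<k}\binom x\beta\partial^\beta z(0)$ be the Newton
polynomial. The differences of $z-z_k$ of order less than $k$ vanish at $0$, and
those of order $k$ are bounded by $\mu$. Summing $k$ times along monotone
lattice paths gives
\[
|z(x)-z_k(x)|\le\binom{x_1+\dots+x_d}{k}\mu\le(ed\ell/k)^k\mu .\qedhere
\]
\end{proof}

Fix a multiple $A$ of $4$, depending only on $d$, with
$A\ge\max\{32(d+1),8eC_0\}$. Let $k\ge1$ be an integer. In each mesh hyperplane,
consider the dyadic $(d-1)$-dimensional cubes of faces. Such a cube, of side
$\ell$, is \emph{admissible} if $\ell\ge k$ and each of its faces $f$ belongs to
$\Gamma$ and has $\rho_f\ge A\ell$. The maximal admissible cubes are disjoint,
and we call them \emph{panels}. Define
\[
\cP_k:=\{g\in\R^\Gamma:\ g\text{ is a polynomial of total degree}<k
\text{ on each panel}\}.
\]
The values of $g$ on faces outside the panels are unrestricted.

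Every face $f$ of a panel of side $\ell$ satisfies
\begin{equation}\label{whit}
A\ell\le\rho_f\le(2A+2)\ell,
\end{equation}
since otherwise the dyadic parent would be admissible by \eqref{lip}. A face
outside the panels has $\rho_f\le2(A+1)k$, since otherwise the dyadic cube
containing it with side in $[k,2k)$ would be admissible. A panel has
$\ell^{d-1}$ faces and contributes at most $k^{d-1}$ to $\dim\cP_k$. Therefore
\begin{equation}\label{dimP}
\dim\cP_k\lesssim\sum_{f\in\Gamma}\min\{1,k/\rho_f\}^{d-1}.
\end{equation}

\subsection{The main results on the corrected preconditioner}

Define
\[
U_k:=\{\lambda\in\R^\Gamma:\ \Theta\lambda\perp\cP_k\}.
\]
This space does not depend on $m$, and its codimension is at most $\dim\cP_k$.

\begin{lemma}\label{lem:main}
There is $C_1=C_1(d)\ge1$ such that, for every pattern and every $k\ge1$,
\[
|\Theta[\lambda]|\le C_1e^{-k}(S_H+S_L)[\lambda],\qquad\lambda\in U_k .
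\]
\end{lemma}

\begin{proof}
Let $w:=X\lambda$ and $g:=\Theta\lambda$. By \eqref{DXS},
\begin{equation}\label{jump}
g_f=2(w_{p(f)}-w_{q(f)}).
\end{equation}
For a panel $\pi$ of side $\ell$, choose a corner face $f_\pi$ and put
$\omega_\pi:=W(f_\pi,A\ell/4)$. This window is flat. By \eqref{minS},
$(S_H+S_L)[\lambda]$ is a sum of nonnegative terms, one for each mesh face.
A face between cells $p,q$ of the same phase contributes $(w_p-w_q)^2$. A face
$f\in\Gamma$ contributes
$2(w_{p(f)}-\lambda_f)^2+2(w_{q(f)}-\lambda_f)^2$, which is at least
$(w_{p(f)}-w_{q(f)})^2$. Let $E_\pi$ be the sum of these terms over the faces
interior to $\omega_\pi$.

\emph{Step 1: the windows have bounded overlap.} Suppose $\omega_\pi$ and
$\omega_{\pi'}$ share a cell, and $\pi'$ has side $\ell'\le\ell$. Then $f_\pi$
and $f_{\pi'}$ are at distance less than $A\ell/2$. Both cells adjacent to
$f_{\pi'}$ lie in the flat window $W(f_\pi,A\ell)$, so $f_{\pi'}$ lies in the
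hyperplane of $f_\pi$. By \eqref{lip}, $\rho_{f_{\pi'}}\ge A\ell/2$, and
\eqref{whit} gives $\ell'\ge\ell/8$. Thus the panels whose windows contain a
given cell are disjoint, coplanar, of comparable side $\ell$, and within
distance $C\ell$ of each other. Their number is bounded, and
\begin{equation}\label{overlap}
\sum_\pi E_\pi\lesssim(S_H+S_L)[\lambda].
\end{equation}

\emph{Step 2: the odd part is harmonic across the interface.} Fix $\pi$. Choose
lattice coordinates so that its faces separate $(x',0)\in H$ from $(x',1)\in L$
for $x'\in\{0,\dots,\ell-1\}^{d-1}$, with $f_\pi$ at $x'=0$. On $\omega_\pi$ put
\[
v(x',x_d):=w(x',x_d)-w(x',1-x_d).
\]
We claim that $v$ is harmonic at every cell whose neighbors all lie in
$\omega_\pi$. For $x_d\notin\{0,1\}$ this holds because $w$ is harmonic at the
cell and at its mirror image. Now let $p=(x',0)$ and $q=(x',1)$ share the face
$f$. The equations $D_*w_*=2J_*^T\lambda$ read
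\[
\sum_{y\sim p,\,y\ne q}(w_p-w_y)+2(w_p-\lambda_f)=0,\qquad
\sum_{y\sim q,\,y\ne p}(w_q-w_y)+2(w_q-\lambda_f)=0 .
\]
Subtraction eliminates $\lambda_f$ and leaves
$\sum_{y\sim p,\,y\ne q}(v_p-v_y)+2v_p=0$. Since $2v_p=v_p-v_q$, the function
$v$ is harmonic at $p$, and by oddness also at $q$.

\emph{Step 3: $g$ is small on each panel.} Put $z:=\partial_dv$ and
$R:=A\ell/4-2\ge A\ell/8$. Since $Q_{R+1}\subset\omega_\pi$, the function $z$ is
defined on $Q_R$ and harmonic on $Q_{R-1}$. Moreover,
$|z|_{Q_R}^2\lesssim E_\pi$. By \eqref{jump}, $g=-z(\cdot,0)$ on $\pi$.

The choice of $A$ and the inequality $\ell\ge k$ give $R\ge4(k+d)$, $R\ge4\ell$,
and $C_0\ell/R\le e^{-1}$. So Lemma~\ref{lem:poly} applies. As $g$ is orthogonal
on $\pi$ to all polynomials of degree less than $k$,
\[
|g|_\pi\le|g+z_k(\cdot,0)|_\pi
\lesssim\ell^{(d-1)/2}e^{-k}\ell^{-d/2}E_\pi^{1/2}
=e^{-k}\ell^{-1/2}E_\pi^{1/2}.
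\]

\emph{Step 4: summation.} Let $c_\pi$ be the mean of $w$ on the cube of $\ell^d$
cells of $H$ adjacent to $\pi$. This cube lies in $\omega_\pi$. By \eqref{trace}
and $\sum_{f\in\pi}(\lambda_f-w_{p(f)})^2\le E_\pi$, we have
$|\lambda-c_\pi|_\pi\lesssim\ell^{1/2}E_\pi^{1/2}$. Since $g\perp\cP_k$, the
vector $g$ vanishes outside the panels and has sum zero on each panel. Hence
\[
|\Theta[\lambda]|=|\lambda^Tg|\le\sum_\pi|\lambda-c_\pi|_\pi|g|_\pi
\lesssim e^{-k}\sum_\pi E_\pi,
\]
and \eqref{overlap} completes the proof.
\end{proof}

Given $\delta\in(0,1]$, take $k:=\lceil\log(5C_1/\delta)\rceil$, and let $r$ be
the codimension of $U_k$. Since $S_H+S_L=2S_H+\Theta$, Lemma~\ref{lem:main}
implies
\begin{equation}\label{small}
|\Theta[\lambda]|\le\frac{2\delta/5}{1-\delta/5}\,S_H[\lambda]
\le\frac\delta2\,S_H[\lambda],\qquad\lambda\in U_k .
\end{equation}
As $2S_H+\Theta$ is SPD, \eqref{small} shows that $S_H$ is positive definite on
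$U_k$. Consequently
\[
\R^\Gamma=U_k\oplus Z,\qquad
Z:=\{\zeta:\ \lambda^TS_H\zeta=0\text{ for all }\lambda\in U_k\},
\]
with $\dim Z=r$ and $\ker S_H\subset Z$. Let $P$ be the projection onto $U_k$
along $Z$, and put
\begin{equation}\label{corr}
\Theta_\delta:=\Theta-P^T\Theta P=\Theta(I-P)+(I-P)^T\Theta P .
\end{equation}
This symmetric matrix has rank at most $2r$ and does not depend on $m$. The new
preconditioner is
\begin{equation}\label{prec}
B_\delta(m):=D(m)^{-1}+X\widetilde S(m)^{-1}X^T,\qquad
\widetilde S(m):=(m+1)S_H+\Theta_\delta .
\end{equation}

\begin{theorem}\label{th:main}
Let $d\ge2$, $\delta\in(0,1]$, and $\tau=\log(2/\delta)$. For every mesh size,
every pattern, and every $m\ge1$, the matrix $B_\delta(m)$ is SPD and
\begin{equation}\label{mainbound}
\sigma(B_\delta(m)K(m))\subset[1-\delta/m,\ 1+\delta/m].
\end{equation}
Moreover,
\begin{equation}\label{rankbound}
\rank\big(B_\delta(m)-B_{DN}(m)\big)\le4r
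\le C\sum_{f\in\Gamma}\min\{1,\tau/\rho_f\}^{d-1}.
\end{equation}
If the pattern is $(M,n)$-resolved, then $r\le C\cR(\tau)$, with $\cR$ as in
\eqref{rankR}. The constants depend only on $d$.
\end{theorem}

\begin{proof}
We have $S_\Gamma-\widetilde S=P^T\Theta P$. The splitting $U_k\oplus Z$ is
$S_H$-orthogonal, so \eqref{small} gives, for every $\lambda\in\R^\Gamma$,
\[
|\Theta[P\lambda]|\le\frac\delta2S_H[P\lambda]\le\frac\delta2S_H[\lambda]
\le\varepsilon S_\Gamma[\lambda],\qquad
\varepsilon:=\frac\delta{2m}\le\frac12 .
\]
Thus $(1-\varepsilon)S_\Gamma\le\widetilde S\le(1+\varepsilon)S_\Gamma$. In
particular, $\widetilde S$ and $B_\delta$ are SPD. Invert these inequalities and
compare \eqref{inv} with \eqref{prec} to obtain
\[
(1+\varepsilon)^{-1}K^{-1}\le B_\delta\le(1-\varepsilon)^{-1}K^{-1}.
\]
This proves \eqref{mainbound}.

Let $\Pi$ be the orthogonal projection onto $\ker S_H$. Its rank is at most $r$.
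The matrices $\widetilde S$ and $(m+1)(S_H+\Pi)$ differ by a matrix of rank at
most $3r$, and so do their inverses. Since $(S_H+\Pi)^{-1}=S_H^\dagger+\Pi$, the
first inequality in \eqref{rankbound} follows. The second is \eqref{dimP},
because $k\lesssim\tau$.

Finally, let the pattern be $(M,n)$-resolved. Then $\Gamma$ is covered by at most
$dM^d$ faces of boxes. In each of them, at most $2(d-1)n^{d-2}$ mesh faces lie in
the $i$th row from its relative boundary. For such a face $f$, the window
$W(f,i)$ stays in the two adjacent boxes, so $\rho_f\ge i$. Therefore
\[
r\lesssim M^dn^{d-2}\sum_{i=1}^n\min\{1,\tau/i\}^{d-1}\lesssim\cR(\tau).\qedhere
\]
\end{proof}

\begin{corollary}
Let $\nu\ge1$, $m\ge1$, and $\delta=m^{1-\nu}$. For every mesh size and every
pattern,
\[
\sigma(B_\delta(m)K(m))\subset[1-m^{-\nu},\ 1+m^{-\nu}].
\]
For a fixed mesh-aligned geometry in the plane,
$r=\cO\big((1+(\nu-1)\log m)\log(1/h)\big)$.
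\end{corollary}

\begin{remark}
The islands may touch each other at vertices or along edges, and they may meet
$\partial\Omega$. The geometry enters only through the rank. If the interface is
a staircase at the scale of the mesh, then most $\rho_f$ are of order one, and
\eqref{rankbound} is no better than the trivial bound $r\le\#\Gamma$.
\end{remark}

\section{Lower bound for the rank of the correction}\label{sec:lower}

In this section the pattern is the $(M,n)$-resolved checkerboard with $M\ge2$,
so that boxes sharing a face belong to different phases.

\begin{lemma}\label{lem:lower}
There are $C,c>0$ such that, for every integer $k$ with $C\le k\le cn$, some
subspace $Y\subset\R^\Gamma$ with $\dim Y\ge c\,\cR(k)$ satisfies
\[
S_L[\lambda]\le(1-e^{-Ck})\,S_H[\lambda],\qquad\lambda\in Y .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a Cauchy matrix.} Each box is a component of its phase, so
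\eqref{minS} splits into one problem per box. The block of $D_H$ or $D_L$
belonging to a box is the Kronecker sum of $d$ copies of the $n\times n$ matrix
$\operatorname{tridiag}(-1,2,-1)$, with its first and last diagonal entries
replaced by $3$. For $1\le j<n$, this tridiagonal matrix has the orthonormal
eigenvectors and eigenvalues
\[
\varphi_j(i)=\sqrt{\frac2n}\sin\frac{j\pi(i-1/2)}n,\qquad
a_j=4\sin^2\frac{j\pi}{2n}.
\]
Note that $\varphi_j(1)=\sqrt{a_j/(2n)}$.

Select at least $cM^d$ disjoint groups of $2\times2\times1\times\dots\times1$
boxes. In a group, choose a box $Q\subset H$. Let $F_1,F_2$ be the faces it
shares with the two $L$ boxes of the group. Number the cells of $Q$ so that
$F_i$ is adjacent to the layer $x_i=1$. Let $\psi$ be one of the $n^{d-2}$
orthonormal eigenvectors of the Kronecker sum in $x_3,\dots,x_d$, and let
$b\in[0,4(d-2)]$ be its eigenvalue. For $d=2$, take $\psi=1$ and $b=0$. Define
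\[
\lambda=\sum_jy_j\varphi_j(x_2)\psi\ \text{ on }F_1,\qquad
\lambda=-\sum_jy_j\varphi_j(x_1)\psi\ \text{ on }F_2,
\]
and $\lambda=0$ elsewhere. Vectors belonging to different groups or different
$\psi$ are orthogonal for both $S_H$ and $S_L$. It therefore suffices to treat
one group and one $\psi$.

By reflection, the data on $F_i$ alone have the same energy in $Q$ as in the $L$
box across $F_i$. So $(S_H-S_L)[\lambda]$ is the cross term between $F_1$ and
$F_2$ in $Q$. From $S_H=2I-4J_HD_H^{-1}J_H^T$ we get
\begin{equation}\label{cauchy}
(S_H-S_L)[\lambda]
=8\sum_{i,j}\frac{y_iy_j\varphi_i(1)\varphi_j(1)}{a_i+a_j+b}
=\frac2n\sum_{i,j}\tilde y_i\tilde y_j\sech(s_i-s_j),
\end{equation}
where $s_j:=\frac12\log(a_j+b/2)$ and
$\tilde y_j:=y_j\sqrt{a_j/(a_j+b/2)}$.

We use only the indices $j_0\le j\le n/2$. Here $j_0=C_2k$ if $d=2$ and
$j_0=n/4$ if $d\ge3$, where $C_2$ is a large constant and $n\ge4C_2k$. In this
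range,
\[
a_j\asymp a_j+b\asymp(j/n)^2,\qquad s_{j+1}-s_j\asymp1/j .
\]
In each of the two $L$ boxes, extend the $j$th mode by a profile that decreases
linearly to zero over $\lfloor n/j\rfloor$ layers. The extensions of different
modes are orthogonal in energy, so \eqref{minS} gives
\begin{equation}\label{self}
S_L[\lambda]\lesssim\frac1n\sum_jj\,\tilde y_j^2 .
\end{equation}

\emph{Step 2: Ingham's argument.} Let $\phi$ be smooth, even, positive on
$(-\frac12,\frac12)$, and zero elsewhere. Put
$G:=\phi*\phi+T^{-2}\phi'*\phi'$, with an absolute constant $T$ so large that
$G\ge c$ on $[-\frac12,\frac12]$. The function $G$ vanishes outside $(-1,1)$.
Its Fourier transform $(1-\omega^2/T^2)\hat\phi(\omega)^2$ is bounded, and is
nonpositive for $|\omega|\ge T$. The transform of $\sech s$ is
$\pi\sech(\pi\omega/2)$. Hence, for $C$ large enough, $\sech s-e^{-Ck}G(ks)$ has
a nonnegative Fourier transform. It follows that
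\begin{equation}\label{ingham}
\sum_{i,j}\tilde y_i\tilde y_j\sech(s_i-s_j)
\ge e^{-Ck}\sum_{i,j}\tilde y_i\tilde y_jG(k(s_i-s_j)).
\end{equation}

In the range covered by the $s_j$, place intervals of length $1/(2k)$ separated
by gaps of length $1/k$. Their number is at least $ck\log(2+n/k)$ if $d=2$, and
at least $ck$ if $d\ge3$. For each interval, let $I$ be the set of indices $j$
with $s_j$ in it. If $C_2$ is large, then $I$ is nonempty and
$\#I\gtrsim(\max I)/k$.

Choose $\tilde y_j=\xi_I/\#I$ for $j\in I$, with arbitrary real numbers $\xi_I$,
and $\tilde y_j=0$ otherwise. Different intervals do not interact on the right
side of \eqref{ingham}. So \eqref{cauchy}, \eqref{self}, and \eqref{ingham} yield
\[
(S_H-S_L)[\lambda]\gtrsim\frac{e^{-Ck}}n\sum_I\xi_I^2,\qquad
S_L[\lambda]\lesssim\frac kn\sum_I\xi_I^2 .
\]
This is the asserted inequality, with a larger $C$. Let $Y$ be the span of these
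vectors over all groups, all $\psi$, and all $I$. Then $\dim Y\gtrsim\cR(k)$.
\end{proof}

\begin{theorem}\label{th:lower}
There are $C,c>0$, depending only on $d$, such that the following holds on the
checkerboard. Let $m\ge1$ and $C\le\tau=\log(2/\delta)\le cn$. If $B$ is any
symmetric matrix with $\sigma(BK(m))\subset[1-\delta/m,1+\delta/m]$, then
\[
\rank\big(B-B_{DN}(m)\big)\ge c\,\cR(\tau).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:lower} with $k=\lfloor c'\tau\rfloor$. Choose $c'$ so small
that $S_L\le(1-\eta)S_H$ on $Y$, where $\eta:=e^{-\tau/2}$. Then
$\dim Y\gtrsim\cR(\tau)$.

Let $v_j$ be an $(S_H+S_L)$-orthonormal basis with $S_Hv_j=t_j(S_H+S_L)v_j$.
By the minimax principle, at least $\dim Y$ indices satisfy
$1-t_j\le(1-\eta)t_j$. Let $Y'$ be the span of the vectors $(S_H+S_L)v_j$ for
these indices. Every $g=\sum_j\xi_j(S_H+S_L)v_j\in Y'$ lies in the range of
$S_H$, and
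\begin{equation}\label{defect}
\frac{S_H^\dagger[g]}{m+1}=\sum_j\frac{\xi_j^2}{(m+1)t_j}
\le\Big(1-\frac\eta{m+1}\Big)\sum_j\frac{\xi_j^2}{mt_j+1-t_j}
=\Big(1-\frac\eta{m+1}\Big)S_\Gamma^{-1}[g].
\end{equation}

We now pass from faces to cells. At most $CM^dn^{d-2}$ cells have more than one
interface face, so the range of $J_H$ has codimension at most $CM^dn^{d-2}$.
For $\tau$ larger than a constant, its intersection $Y''$ with $Y'$ therefore
has dimension at least $c\,\cR(\tau)$.

Write $g\in Y''$ as $g=2J_Hv$, with $v$ supported on the cells adjacent to
$\Gamma$. Then $|v|\le|g|/2$. Put $b:=(D_Hv,0)$. By \eqref{DXS}, $X^Tb=g$, so
the linear map $g\mapsto b$ is injective. Since $D_H\le4dI$ and
$S_\Gamma\le4mI$,
\[
D(m)^{-1}[b]=\frac1mD_H[v]\le\frac dm|g|^2\le4d\,S_\Gamma^{-1}[g].
\]
Together with \eqref{inv}, \eqref{B0}, and \eqref{defect}, this gives
\[
(K^{-1}-B_{DN})[b]\ge\frac\eta{2m}S_\Gamma^{-1}[g]
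\ge\frac\eta{2(4d+1)m}K^{-1}[b]>\frac\delta mK^{-1}[b],\qquad b\ne0 .
\]
The last inequality holds for $\tau$ larger than a constant, because
$\delta=2\eta^2$.

If $\rank(B-B_{DN})<\dim Y''$, then some such $b\ne0$ satisfies $Bb=B_{DN}b$.
This gives $B[b]<(1-\delta/m)K^{-1}[b]$, contrary to the assumption on the
spectrum.
\end{proof}

\section{Implementation aspects}\label{sec:impl}

None of the dense matrices $S_H$, $S_L$, or $X$ has to be formed. By
\eqref{DXS}, a product with $S_*$, $X_*$, or $X_*^T$ requires one solve with
$D_*$. The kernel of $S_H$ is spanned by the indicator vectors of the boundaries
of the islands that do not meet $\partial\Omega$. For $g\perp\ker S_H$, one
Neumann solve gives a solution of $S_H\lambda=g$:
\[
\cN_Hx=J_H^Tg,\qquad\lambda=J_Hx+g/2 .
\]
Indeed, $D_Hx=2J_H^T\lambda$, so $x=X_H\lambda$ and
$S_H\lambda=2(\lambda-J_Hx)=g$. Thus $(S_H+\Pi)^{-1}$ costs one solve with
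$\cN_H$.

In the setup phase, compute a matrix $\Psi$ whose $r$ columns form a basis of
$\Theta\cP_k$. Since $Z=\{\zeta:\ S_H\zeta\in\Theta\cP_k\}$, a basis matrix $V$ of
$Z$ is obtained from at most $r$ Neumann solves. Then
$I-P=V(\Psi^TV)^{-1}\Psi^T$. By \eqref{corr},
\[
\widetilde S(m)=(m+1)(S_H+\Pi)+\Phi\,\Lambda(m)\,\Phi^T .
\]
Here $\Phi$ consists of the columns of $\Psi$, the columns of $\Theta V$, and a
basis of $\ker S_H$, and $\Lambda(m)$ has order at most $3r$. We store
$(S_H+\Pi)^{-1}\Phi$ and invert $\widetilde S(m)$ by the
Sherman--Morrison--Woodbury formula. The setup takes $\cO(\dim\cP_k)$
single-phase solves and dense linear algebra on these vectors, and it involves no
eigenvalue problem. For fixed $\delta$, a change of $m$ requires only a new
factorization of a matrix of order at most $3r$.

One application of \eqref{prec} then consists of three steps.
\begin{enumerate}
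\item Solve once with $D_H$ and once with $D_L$. This gives both $D(m)^{-1}b$
and $X^Tb$.
\item Apply $\widetilde S(m)^{-1}$, using one solve with $\cN_H$ and
$\cO(r\,\#\Gamma)$ further operations.
\item Solve once more with $D_H$ and with $D_L$ to apply $X$.
\end{enumerate}
These are the five solves. For a fixed mesh-aligned geometry in the plane, the
additional work in the second step is $\cO(h^{-1}\log(1/h)\log(2/\delta))$,
while one product with $K(m)$ costs order $h^{-2}$. By \eqref{mainbound}, each
step of the iteration $x\leftarrow x+B_\delta(m)(b-K(m)x)$ multiplies the energy
norm of the error by at most $\delta/m$. As with \eqref{AYbound}, these
statements assume exact solves of the subproblems. We have not analyzed their
replacement by multigrid cycles.

\end{document}
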